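# A sharp threshold for inferring monotone Boolean networks from one time series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** In a monotone Boolean network with $n$ genes, correlation identifies the influential regulators from $O(\log n)$ state transitions, however large the in-degrees are. This guarantee requires input states from a product distribution, which a time series generally does not provide. We ask when any method can give the same guarantee for a single time series.

**Results:** We consider fully observed, synchronously updated networks whose activation probabilities are monotone and bounded away from 0 and 1. Let $\Lambda$ bound the sum of the maximal effects of all regulators on any one gene. For a fixed, sufficiently small influence threshold, the required length of the time series in the worst case is $O(\log n)$ if $\Lambda<1$, is $\Omega(n/\log^2 n)$ if $\Lambda=1$, and is $e^{\Theta(n)}$ if $\Lambda>1$. The lower bounds hold against all methods, even for purely activating networks. For $\Lambda<1$, an adjusted Pearson correlation solves the problem in polynomial time. The time is $O(n^2\log n)$ if all interactions are activating and every gene has total outgoing effect $n^{o(1)}$. With inhibition, the exponent must grow as the influence threshold decreases, assuming that sparse parity with noise is hard.

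## 1 INTRODUCTION

Boolean networks (Kauffman, 1969) and their probabilistic versions (Shmulevich *et al.*, 2002) describe gene regulation by rules that determine the next state of each gene. Classical reconstruction algorithms search through sets of at most $k$ candidate regulators (Akutsu *et al.*, 1999; Lähdesmäki *et al.*, 2003). They therefore need a small bound on the in-degree.

Maucher *et al.* (2011) removed this requirement for monotone rules. They showed that a rescaled Pearson correlation between successive states equals the influence of one gene on another. All regulators above a fixed influence can then be found from $O(\log n)$ examples in time $O(n^2\log n)$, regardless of how many weaker regulators act in the background. The proof assumes that the genes are independent in each input state. Their yeast application, however, uses time series, in which the network produces its own inputs.

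Guarantees for dependent data have been obtained under other restrictions. Katselis *et al.* (2016) treat linear activation probabilities. Ost and Reynaud-Bouret (2020) estimate transition probabilities relative to a chosen dictionary of functions. Gaitonde *et al.* (2024) learn Markov random fields of bounded degree from single-site updates, and Chandrasekaran and Klivans (2025) learn functions of few variables under randomly perturbed Markov random fields. To our knowledge, it has remained open when a time series suffices for arbitrary monotone rules of arbitrary in-degree.

We answer this question in terms of the *gain* of a network, the largest total effect that the regulators of one gene can have. This is the coefficient in the uniqueness condition of Dobrushin (1968). Let $T^*$ be the length of time series needed to find the regulators of influence at least $\alpha$, in the worst case over noisy monotone networks of gain at most $\Lambda$ and over initial states. For every fixed $\alpha\le 1/5000$, we prove

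$$
T^*=\begin{cases}O(\log n)&\text{if }\Lambda<1,\\ \Omega(n/\log^2 n)&\text{if }\Lambda=1,\\ e^{\Theta(n)}&\text{if }\Lambda>1.\end{cases}\tag{1}
$$

Thus a logarithmic amount of data suffices exactly when $\Lambda<1$. For purely activating networks with total outgoing effects $n^{o(1)}$, the running time $O(n^2\log n)$ is retained throughout this range as well.

Several ingredients are classical. Our statistic uses inverse probability weighting (Horvitz and Thompson, 1952). The lower bounds hide a confounder in a large random table, in the spirit of Robins and Ritov (1997), and restore signals with bundles of genes, following von Neumann (1956). Long orbits in purely activating networks were constructed by Just and Malicki (2013). What we determine is the gain at which a noisy network becomes able to generate such a confounder itself.

Section 2 develops the algorithm. Section 3 proves the lower bounds, first for the amount of data and then for the running time.

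## 2 METHODS—CORRELATION ALONG A TIME SERIES

*Noisy Boolean networks:* fix $0<\epsilon\le 1/4$. A network consists of functions $p_1,\dots,p_n:\{0,1\}^n\to[\epsilon,1-\epsilon]$. In a *run* $X(0),\dots,X(T)$, the coordinates of $X(t+1)$ are independent given the past, and $X_i(t+1)=1$ with probability $p_i(X(t))$. A Boolean rule $f_i$ whose output is flipped with probability $\epsilon$ corresponds to $p_i=\epsilon+(1-2\epsilon)f_i$.

*Monotonicity:* write $\Delta_jf(x)=f(x)|_{x_j=1}-f(x)|_{x_j=0}$. A network is *monotone* if none of the functions $\Delta_jp_i$ takes both signs. It is *cooperative* if all of them are non-negative.

*Gain:* the *weight* of $j$ in $f$ is $\max_x|\Delta_jf(x)|$. Let $W_{ij}$ be the weight of $j$ in $p_i$. The *gain* of the network is the largest row sum of $W$, and the *out-gain* is the largest column sum.

*Influence of a regulator:* the influence of $j$ on $i$ in a run is

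$$I_{ij}=\frac1T\sum_{t=0}^{T-1}|\Delta_jp_i(X(t))|.$$

This is the notion used by Maucher *et al.* (2011), with the visited states in place of a product distribution.

*The reconstruction task:* given one run and a threshold $0<\alpha<1$, output a set of edges that contains every $j\to i$ with $I_{ij}\ge\alpha$ and no $j\to i$ with $W_{ij}=0$. A method solves the task on a class of networks if it succeeds with probability at least $2/3$ for every network in the class and every initial state. It then also succeeds with this probability when these are random. We write $T^*$ for the least $T\ge1$ at which some method solves the task on all monotone networks of gain at most $\Lambda$.

Constants may depend on $\alpha$, $\epsilon$ and $\Lambda$, which are known to the method. 'With high probability' means with probability tending to 1 as $n\to\infty$, uniformly over the networks and initial states considered.

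*The averaging principle:* let $b$ and $\delta>0$ be constants. Suppose that $Y_t$ is bounded by a constant, is determined by the run up to time $t$, and has conditional expectation at most 0 given the run up to time $t-b$. Then the average of $m$ consecutive $Y_t$ exceeds $\delta$ with probability at most $be^{-cm}$, for a constant $c>0$. This follows by applying the inequality of Azuma (1967) to each residue class modulo $b$. If $m\ge C\log n$ with $C$ large enough, a union bound covers polynomially many such averages.

*Adjusted correlation:* fix a constant $h\ge1$, and let $\langle\cdot\rangle$ denote the average over $t=h+1,\dots,T-1$. Put $q_j(t)=p_j(X(t-1))$. Given estimates $\hat q_j(t)\in[\epsilon,1-\epsilon]$, define

$$r_{ij}=\left\langle\frac{\big(X_j(t)-\hat q_j(t)\big)\,X_i(t+1)}{\hat q_j(t)\big(1-\hat q_j(t)\big)}\right\rangle.\tag{2}$$

If $\hat q_j(t)$ is the sample mean of $X_j$, this is the statistic of Maucher *et al.* (2011).

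**THEOREM 1.** *For every $\delta>0$ there is a constant $C$ with the following property. In a monotone network with $T\ge C\log n$, with high probability,*

$$\big|\,|r_{ij}|-I_{ij}\big|\le\epsilon^{-2}\langle|\hat q_j-q_j|\rangle+2\delta$$

*holds for all $i,j$ and all choices of the estimates.*

PROOF. Let $\psi(1,q)=1/q$ and $\psi(0,q)=-1/(1-q)$, so that $r_{ij}=\langle\psi(X_j(t),\hat q_j(t))X_i(t+1)\rangle$. Condition on the run up to time $t-1$ and on all $X_l(t)$ with $l\ne j$. Then $X_j(t)$ equals 1 with probability $q_j(t)$. The conditional expectation of $\psi(X_j(t),q_j(t))X_i(t+1)$ is therefore

$$p_i(X(t))|_{x_j=1}-p_i(X(t))|_{x_j=0}=\Delta_jp_i(X(t)).$$

By the averaging principle, the statistic formed with the true $q_j$ lies within $\delta$ of $\langle\Delta_jp_i(X(t))\rangle$. By monotonicity, the absolute value of this average is $I_{ij}+O(h/T)$. Finally, $|\psi(x,q)-\psi(x,\hat q)|\le\epsilon^{-2}|q-\hat q|$. ■

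*Predicting a regulator:* it remains to estimate $q_j$, although $p_j$ may depend on all $n$ genes. Assume $\Lambda<1$ and set

$$\delta=(\alpha\epsilon^2/24)^2,\qquad h=\min\{s\ge1:\Lambda^s\le\delta\},\qquad K=\lfloor(1+h^2/\delta^2)^h\rfloor.$$

A *site* is a pair $(l,s)$ with $1\le s\le h$. Its value at time $t$ is $X_l(t-s)$. A *predictor* is a function of at most $K$ sites with values in a fixed finite $\delta$-net of $[\epsilon,1-\epsilon]$. There are $O(n^K)$ predictors.

**THEOREM 2.** *For monotone networks of gain at most $\Lambda<1$, the task can be solved with high probability from a run of length $O(\log n)$, in time $O(n^{K+1}\log n)$.*

PROOF. Let $\hat q_j$ be the predictor $g$ minimizing $\langle(X_j(t)-g(t))^2\rangle$. For every predictor,

$$(X_j-g)^2=(X_j-q_j)^2+(q_j-g)^2+2(X_j-q_j)(q_j-g).$$

The last term has conditional mean zero given the past. With high probability, its average lies in $[-\delta,\delta]$ for all $j$ and $g$. Hence

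$$\langle(q_j-\hat q_j)^2\rangle\le\min_g\langle|q_j-g|\rangle+2\delta.\tag{3}$$

By Lemma 1 below and rounding to the net, the minimum is at most $4\delta$. We use only the weaker bound $5\delta$, which gives

$$\langle|q_j-\hat q_j|\rangle\le\sqrt{7\delta}\le\alpha\epsilon^2/8.$$

By Theorem 1, every $|r_{ij}|$ is within $\alpha/4$ of $I_{ij}$. It suffices to report the pairs with $|r_{ij}|\ge\alpha/2$. Enumerating the predictors dominates the running time. ■

To *clamp* a site means to overwrite its value and let the dynamics continue from there. The stationary distribution is unique, since all transitions have positive probability.

**LEMMA 1.** *Let the gain be at most $\Lambda<1$. For every gene $j$ there is a set $J$ of at most $K$ sites with the following property. Let $g(a)$ be the probability that $X_j(t)=1$ when the sites in $J$ are clamped to $a$ in a stationary run. Then, for $T\ge C\log n$ and any initial state, $\langle|q_j-g(X_J)|\rangle\le3\delta$ holds with high probability for all $j$.*

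PROOF. We move back one time step at a time, recording genes of large weight and averaging over the others. Put $\eta=\delta/h$, and let $w^s$ be row $j$ of $W^{s+1}$. Its entries sum to at most $\Lambda^{s+1}$. Starting from $k_0=0$, define

$$\tau_s=\frac{\eta^2}{k_s+1},\qquad J_s=\{l:w^s_l>\tau_s\},\qquad k_{s+1}=k_s+|J_s|.$$

Since $|J_s|\le1/\tau_s$, we have $k_{s+1}+1\le(k_s+1)(1+\eta^{-2})$. Thus $J=\{(l,s+1):l\in J_s,\ 0\le s<h\}$ has at most $K$ elements.

Next define functions $f_s(a;x)$ for $a\in\{0,1\}^{k_s}$ and $x\in\{0,1\}^n$. Let $f_0=p_j$ and

$$f_{s+1}(a,b;x')=E\,f_s(a;Y),$$

where $Y_{J_s}=b$ and the other $Y_l$ are independent with means $p_l(x')$. The weights of $f_s(a;\cdot)$ are bounded by $w^s$. Indeed, changing $x'_k$ changes the mean of $Y_l$ by at most $W_{lk}$. By induction, it changes $f_{s+1}$ by at most $\sum_lw^s_lW_{lk}=w^{s+1}_k$.

Consider the error

$$e_s(x,x')=\max_a\big|f_s(a;x)-f_{s+1}(a,x_{J_s};x')\big|.$$

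The maximum is needed because $a$ will record later states, which depend on $x$. Given $X(t-1)$ and $X_{J_s}(t)$, the difference for a fixed $a$ at $(x,x')=(X(t),X(t-1))$ is a centered function of independent bits. The squares of its weights sum to at most $\tau_s$. Its moment generating function at $\lambda$ is therefore at most $\exp(\lambda^2\tau_s/8)$ (McDiarmid, 1989). Taking the maximum over the $2^{k_s}$ values of $a$ and both signs yields

$$E\big[e_s(X(t),X(t-1))\mid X(t-1)\big]\le\sqrt{\tau_s(k_s+1)(\ln2)/2}\le\eta.$$

By the averaging principle, the time average of each $e_s$ is at most $2\eta$ with high probability.

The function $f_h(a;\cdot)$ varies by at most $\Lambda^{h+1}\le\delta$, and its stationary mean is $g(a)$. Inserting the observed values and telescoping, we obtain

$$|q_j(t)-g(X_J)|\le\sum_{s=0}^{h-1}e_s\big(X(t-1-s),X(t-2-s)\big)+\delta.$$

The average of the right side is at most $2h\eta+\delta=3\delta$. ■

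*Screening by ordinary correlation:* in a cooperative network, the search for a predictor can be confined to sites that correlate with $X_j(t)$. Set $\zeta=\delta\epsilon^{K+1}/K$.

**THEOREM 3.** *For cooperative networks of gain at most $\Lambda<1$ and out-gain $n^{o(1)}$, the task can be solved with high probability from a run of length $O(\log n)$, in time $O(n^2\log n)$.*

PROOF. Drive the network by independent uniform variables $\omega_{l,t}\in[0,1]$, setting $X_l(t)=1$ if $\omega_{l,t}>1-p_l(X(t-1))$. By induction, two runs driven by the same variables differ at a given gene after $s$ steps with probability at most $\Lambda^s$. The stationary run is thus the almost sure limit of runs started ever earlier. By cooperativity, it is an increasing function of $\omega$.

Fix $j$. For a site $v=(l,s)$, write $X_v=X_l(-s)$, and let $c(v)$ be the stationary covariance of $X_v$ and $X_j(0)$.

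*All covariances can be estimated.* Given the run up to time $t-h-b$, the expectation of $X_l(t-s)X_j(t)$ is within $2\Lambda^b$ of its stationary value, by the coupling. The same holds for each factor. For a large constant $b$, the averaging principle shows that all sample covariances have error at most $\zeta/4$ with high probability. Keep the sites with sample covariance at least $\zeta/2$. These include every site with $c(v)\ge\zeta$ and none with $c(v)<\zeta/4$.

*The kept sites suffice.* Let $v\in J$, and condition on all of $\omega$ except $\omega_{l,-s}$. The conditional means of $X_v$ and $X_j(0)$ are increasing functions of independent variables. Their covariance is therefore non-negative (Harris, 1960).

The conditional covariance of $X_v$ and $X_j(0)$ equals $q_l(-s)(1-q_l(-s))(Y^1-Y^0)$. Here $Y^b$ is the value of $X_j(0)$ with $v$ clamped to $b$, and $Y^1\ge Y^0$. A site is forced to 0 if its uniform variable is below $\epsilon$, and to 1 if it is above $1-\epsilon$. Restricting to the event that the other sites of $J$ are forced to agree with $a$ gives

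$$c(v)\ge\epsilon^2\,\epsilon^{|J|-1}\,\Delta_vg(a)\ge0\qquad\text{for every }a.$$

So a discarded site has weight at most $\delta/K$ in $g$. Setting all discarded sites to 0 changes $g$ by at most $\delta$. The minimum in (3), taken over predictors on kept sites, is then at most $5\delta$, and the proof of Theorem 2 applies.

*Few sites are kept.* For $z=(k,s')$ with $s'\ge1$, put $u_0(z)=(W^{s'})_{jk}$. Put $u_v(z)=(W^{s'-s})_{lk}$ if $s'\ge s$, and $u_v(z)=0$ otherwise. As in Lemma 1, these numbers bound the weights of $E[X_j(0)\mid X(-s')]$ and $E[X_v\mid X(-s')]$. Reveal the gene states one at a time, in order of time. The two resulting martingales have increments bounded by $u_0(z)$ and $u_v(z)$, so

$$c(v)\le\sum_zu_0(z)u_v(z).$$

Choose a constant $H$ with $\sum_{s'>H}\Lambda^{s'}\le\zeta/8$. Since $u_v\le1$, the terms with $s'>H$ contribute at most $\zeta/8$. Let $M\ge1$ bound the out-gain. The remaining terms, summed over all sites $v$, total at most $hM^H/(1-\Lambda)$. Hence only $O(M^H)=n^{o(1)}$ sites have $c(v)\ge\zeta/4$.

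Fitting all predictors now takes time $n^{1+o(1)}$. The covariances and the statistics (2) take time $O(n^2\log n)$. ■

*Inferring the influential regulators:* Algorithm 1 collects these steps. Screening is used only under the assumptions of Theorem 3.

**Algorithm 1** Adjusted correlation for one time series

```
Input:  a run X(0),...,X(T); constants α, ε and Λ < 1
Output: a set E of edges
  E ← ∅
  for j = 1,...,n do
    S ← all sites
    if screening is used then
      S ← sites whose sample covariance with X_j(t) is at least ζ/2
    end if
    fit the least squares predictor of X_j(t) on at most K sites of S
    for i = 1,...,n do
      compute r_ij from (2), using this predictor
      if |r_ij| ≥ α/2 then add j → i to E
    end for
  end for
  return E
```

## 3 LOWER BOUND RESULTS

We write $[y]_a^b$ for $y$ truncated to the interval $[a,b]$. Tail bounds for independent summands are those of Hoeffding (1963). Networks with fewer than $n$ genes are padded with isolated genes.

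*Reading an index:* set $\theta=1/50$. A *display* is a set $D$ of $m$ genes together with a finite family of subsets $A_\iota\subseteq D$. The *score* of the index $\iota$ is

$$S_\iota(x)=\frac1m\sum_{l\in A_\iota}\left(x_l-\tfrac12\right).$$

The display *shows* $\iota$ if $S_\iota\ge2\theta$ and all other scores are at most $\theta$. For a table $c$ assigning a bit to each index, let

$$R_c(x)=\max_{\iota:\,c(\iota)=1}\,[S_\iota(x)-\theta]_0^\theta,\tag{4}$$

where an empty maximum is 0. This function is increasing, and each of its weights is at most $1/m$. It equals $\theta c(\iota)$ whenever the display shows $\iota$. An increasing rule of total weight at most 1 can thus look up an arbitrary table.

*Boolean rules with flip noise:* we first show what happens without a bound on the gain.

**THEOREM 4.** *Let $n=3m$, $\rho=1-2\epsilon$ and $T=\lfloor e^{m/20000}\rfloor$. There is a joint distribution of an initial state and a network, with increasing Boolean rules flipped with probability $\epsilon$, such that:*

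1. *the run is within total variation distance $o(1)$ of an array of independent fair bits;*
2. *with high probability, $m$ disjoint edges have influence at least $\rho^2/(1+\rho)-o(1)$.*

PROOF. Use a display $D$ and genes $u_1,\dots,u_m,v_1,\dots,v_m$. Independently draw uniform subsets $A_0,\dots,A_T$ of $D$, fair bits $c_j(t)$, and bits $e_j(t)$ of mean $\kappa=\rho/(1+\rho)$.

Define an ideal process by applying independent flips to the following values at time $t$. The display is the indicator of $A_t$, and $u_j$ is $c_j(t-1)$. The gene $v_j$ copies $X_{u_j}(t-1)$ if $e_j(t-2)=1$, and is $1-c_j(t-2)$ otherwise.

The pairs $(X_{u_j}(t+1),X_{v_j}(t+2))$ are independent of each other and of the display. Write one pair as $(U,V)$ in $\pm1$ notation. Then $U$ is fair and

$$E[V\mid U]=\rho\big(\kappa-(1-\kappa)\rho\big)U=0.$$

So the ideal process consists of independent fair bits. At time $t$, the score $S_t$ is an average of $m$ independent terms of mean $\rho/4\ge1/8$. Every other score is such an average with mean 0. The display therefore shows $t$ at all times, except with probability at most $(T+1)^2e^{-m/1250}=o(1)$.

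While the display shows $t$, the increasing Boolean function $\mathbf 1[R_c>0]$ returns $c(t)$ for any table $c$. This gives the rules for $D$ and $u_j$. For $v_j$, use $(F\wedge x_{u_j})\vee G$, where $F$ looks up $e_j(t-1)$ and $G$ looks up $(1-e_j(t-1))(1-c_j(t-1))$. Started from the ideal state at time 0, the network follows the ideal process until the display fails. The effect of $u_j$ on $v_j$ at time $t$ is $\rho e_j(t-1)$. With high probability its time average is $\rho\kappa+o(1)$ for all $j$. ■

The distribution of fair bits is invariant under renaming the genes, so no method can locate these edges. For $\epsilon=0.1$, their influence exceeds $0.35$.

*Gain above one:* a similar concealment is possible as soon as the gain exceeds 1.

**THEOREM 5.** *If $\Lambda>1$ and $\alpha\le1/5000$, then $T^*=e^{\Theta(n)}$. The lower bound already holds for cooperative networks whose out-gain is bounded by a constant depending only on $\Lambda$.*

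PROOF. For the upper bound, repeat the proof of Theorem 2 with all net-valued functions of $X(t-1)$ as predictors. One of them is within $\delta$ of $p_j$ everywhere. There are $e^{O(2^n)}$ of them, so $T=O(2^n)$ suffices for the union bound.

For the lower bound we construct a clock and apply Lemma 2 below. Put $N=\lfloor e^{m/20000}\rfloor$. For large $m$ there are subsets $A_t$, $t\in\mathbb Z_N$, of an $m$-element set $D$ such that

$$|A_t|\ge0.45m,\qquad|A_s\cap A_t|-|A_s\setminus A_t|\le0.04m\quad(s\ne t).$$

Indeed, random subsets fail with probability at most $Ne^{-m/200}+N^2e^{-m/1250}=o(1)$.

Suppose the genes of $D$ are independent, with mean $1/2+\sigma$ on $A_t$ and $1/2-\sigma$ elsewhere, where $1/5\le\sigma\le1/4$. The expected score is then at least $0.09$ for $t$ and at most $0.01$ for every other index. Consequently,

$$P[D\text{ does not show }t]\le Ne^{-m/5000}.\tag{5}$$

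A table lookup supplies only the amplitude $\theta/2$, which has to be amplified. An *amplifier* has $B$ regulators and the rule $[1/2+\Lambda(y-1/2)]_{1/4}^{3/4}$, where $y$ is their average state. Its total weight is at most $\Lambda$. If its regulators are independent with mean $1/2+s$, its own mean is $1/2+\phi(s)$ for an odd function $\phi$. As $B\to\infty$, $\phi(s)$ tends uniformly to $[\Lambda s]_{-1/4}^{1/4}$. Choose $L$ with $\Lambda^L\theta/2\ge1/4$. Then choose $B$ so that the $L$-fold iterate satisfies $\sigma:=\phi^L(\theta/2)\ge1/5$.

Make each $l\in D$ the root of its own complete $B$-ary tree of depth $L$, whose non-leaf genes are amplifiers. The leaves of this tree have the rule

$$\tfrac12-\tfrac\theta2+R_{c_l}(x),\qquad c_l(t)=\mathbf 1[l\in A_{t+L+1}].$$

Condition on a state at time $t$ in which $D$ shows $t$. The roots at time $t+L+1$ are then independent with means $1/2\pm\sigma$, according to $A_{t+L+1}$, so (5) applies.

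Initialize all genes independently. A gene at distance $d$ from the root $l$ gets mean $1/2\pm\phi^{L-d}(\theta/2)$, with the plus sign if $l\in A_d$. Then (5) also applies at times $0,\dots,L$. Thus $D$ shows $t$ at every time $t<N$, except with probability at most $N^2e^{-m/5000}=o(1)$.

The clock is cooperative, has $O(m)$ genes, and has out-gain at most $B^L+\Lambda$. For any $T<N$, apply Lemma 2 with $D'=D$, $A'_t=A_{t+1}$ and $\iota_t=t$. Taking $m$ proportional to $n$ proves the claim. ■

**LEMMA 2.** *Let $\alpha\le1/5000$. Suppose a network has two displays $(D,A_\iota)$ and $(D',A'_\iota)$ of size $m$ with the same index set. Assume that, with high probability, there are distinct indices $\iota_{-1},\dots,\iota_{T-1}$ such that $D$ shows $\iota_t$ and $D'$ shows $\iota_{t-1}$ at each time $0\le t<T$.*

*Then there is a random extension by $2m$ genes on which every method succeeds with probability at most $1/m!+o(1)$. The new rules are increasing and have total weight at most 1. They raise the out-gain by at most 2 and create no cycles.*

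PROOF. Draw tables $c_1,\dots,c_m$ of independent fair bits and a uniform permutation $\pi$. Put $\beta=\alpha/\theta^2\le1/2$. Add genes $u_j$ and $v_j$, initially 0, with

$$p_{u_j}=\tfrac12+\left(R_{c_j}-\tfrac\theta2\right),\qquad p_{v_{\pi(j)}}=\tfrac12+\alpha\left(x_{u_j}-\tfrac12\right)+\beta\left(R'_{1-c_j}-\tfrac\theta2\right),$$

where $R'$ reads $D'$. These rules take values in $[1/4,3/4]$ and have the stated properties. The edge $u_j\to v_{\pi(j)}$ has effect exactly $\alpha$ at every state, and there are no other edges from a gene $u_j$ to a gene $v_k$. A correct output therefore determines $\pi$.

Condition on a run of the original network with the assumed property. This run is independent of $\pi$ and of the tables. The entry $c=c_j(\iota_t)$ affects only $U=X_{u_j}(t+1)$ and $V=X_{v_{\pi(j)}}(t+2)$. Since the indices are distinct, these pairs are independent over $j$ and $t$.

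We have $P[U=1\mid c]=1/2+\theta(c-1/2)$. Hence $U$ is fair, and $E[c-1/2\mid U]=\theta(U-1/2)$. It follows that

$$P[V=1\mid U]=\tfrac12+(\alpha-\beta\theta^2)\left(U-\tfrac12\right)=\tfrac12.$$

All states of the new genes after time 0 are thus independent. They are fair, except that each $X_{v_j}(1)$ has mean $(1-\alpha)/2$. Their distribution does not depend on $\pi$, so $\pi$ is guessed with probability at most $1/m!$. ■

*Gain exactly one:* without amplification, a clock can still run until the accumulated fluctuations erase it.

**THEOREM 6.** *If $\Lambda=1$ and $\alpha\le1/5000$, then $T^*=\Omega(n/\log^2n)$. This already holds for cooperative networks of out-gain at most 3.*

PROOF. Let $P=100\ln n$. For each prime $q\in[P,2P]$, arrange $q$ *bundles* of $B$ genes in a cycle. Each gene has the rule $[y]_{1/4}^{3/4}$, where $y$ is the average state of the preceding bundle. By the prime number theorem, there are between $P/(2\ln P)$ and $2P/\ln P$ cycles for large $n$. The number $Z$ of bundles thus satisfies $Z\ln Z=O(\log^2n)$. Let $B$ be the largest multiple of 8 with $m:=BZ\le n/3$, and let $D$ contain all these genes.

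Let $Q_q$ be the set of non-zero squares modulo $q$. It has $(q-1)/2$ elements and meets each of its non-trivial translates in at most $(q-1)/4$ elements (Paley, 1933). For $-1\le t\le T<n$, let $A_t$ consist of the bundles at positions $Q_q+t$ in all cycles.

Suppose the bundle averages are $5/8$ on $A_t$ and $3/8$ elsewhere. Then $S_t\ge0.05$. For $s\ne t$, a cycle contributes positively to $S_s$ only if its length divides $s-t$. There are at most $\ln n/\ln P$ such cycles, and they contain at most 4% of the bundles. Hence $S_s\le0.005$. The display still shows $t$ if every bundle average is changed by at most $0.01$.

Start with these exact averages for $t=0$, and follow one bundle average around its cycle. Until it has moved by more than $0.01$, it is a martingale whose increments are averages of $B$ conditionally independent centered bits. The probability that any of the $Z$ averages moves that far within $T$ steps is at most $2Ze^{-B/(5000T)}$. This is $o(1)$ for $T\le B/(10^4\ln Z)$, a bound of order $n/\log^2n$. Apply Lemma 2 with the index set $\{-1,\dots,T-1\}$, $D'=D$ and $A'_t=A_{t+1}$. ■

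Theorems 2, 5 and 6 together prove (1).

*Stationary networks without feedback:* the clocks use special initial states. If inhibition is allowed, a superpolynomial lower bound needs neither these states nor feedback.

The construction reads $r$ *source* genes, which are independent fair bits at every step. Suppose source $s$ drives two bundles of size $B$, whose genes have means $1/2\pm\gamma(x_s-1/2)$. Let $y_{s,1}$ and $y_{s,0}$ be the bundle averages for the plus and the minus sign. For a table $c$ on $\{0,1\}^r$, put

$$G_c=\frac1{2r}\max_{\iota:\,c(\iota)=1}\ \min_s\left[y_{s,\iota_s}-\tfrac12\right]_0^{\gamma/4}.\tag{6}$$

This function is increasing in the bundle genes and has total weight at most 1. If the sources were in state $\iota$ and all $2r$ averages are within $\gamma/4$ of their means, then $G_c=\gamma c(\iota)/(8r)$.

**THEOREM 7.** *Let $\Lambda>1$ and $\alpha\le1/5000$. For acyclic monotone networks of gain at most $\Lambda$, the task requires $\exp(\Omega(n^{1/5}))$ steps even if the run is stationary.*

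PROOF. Put $r=\lfloor n^{1/5}\rfloor$, $B=r^3$, $m=20000r$ and $\gamma=1/2$. Index $2^r$ of the sets from Theorem 5 by $\{0,1\}^r$. Define $s_0=1/(32r)$ and $s_{d+1}=\min\{\sqrt\Lambda\,s_d,1/4\}$, so that $s_L=1/4$ for some $L=O(\log r)$.

For each $l\le m$, build a chain of bundles numbered $0,\dots,L+1$. Bundle 0 has the rule $1/2-s_0+G_{c_l}$, where $c_l(\iota)=\mathbf 1[l\in A_\iota]$. Bundle $d+1$ has the rule

$$\tfrac12+\left[\Lambda\left(y-\tfrac12\right)\right]_{-s_{d+1}}^{s_{d+1}},$$

where $y$ is the average of bundle $d$. If $y$ is within $(1-\Lambda^{-1/2})s_0$ of $1/2\pm s_d$, this rule equals $1/2\pm s_{d+1}$ exactly. Each required accuracy fails with probability $e^{-\Omega(B/r^2)}=e^{-\Omega(r)}$.

Let $D$ contain one gene from bundle $L$ of each chain, and let $D'$ contain one from bundle $L+1$. By (5), at time $t$ they show the source states of times $t-L-2$ and $t-L-3$, except with probability $e^{-\Omega(r)}$. Source states repeat within $T$ steps with probability $O(T^22^{-r})$. Lemma 2 therefore applies to a stationary run for all $T\le e^{cr}$, with a constant $c>0$.

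The network has $O(r^4\log r)\le n$ genes. The extended network is stationary from time 2 on, so discarding the first two states completes the proof. ■

*Runtime in the presence of inhibition:* in the *$r$-sparse parity problem*, we receive independent samples $(z,Y)$ with $z$ uniform in $\{0,1\}^\nu$ and $Y=\pm1$. Either $Y$ is an independent fair sign, or it agrees with probability $3/4$ with the parity $\chi(z)=\pm1$ of $r$ unknown coordinates. We must decide which case holds. This is conjectured to need time $\nu^{\Omega(r)}$; see Valiant (2015) for algorithms.

**THEOREM 8.** *Fix $r\ge1$, $0<\Lambda\le1/2$ and $\alpha=\Lambda^6/(320r^2)$. Suppose the task can be solved with run length and running time $O(n^C)$ for monotone networks of gain at most $\Lambda$ and out-gain at most $\ln^2n$. Then the $r$-sparse parity problem can be solved with probability $2/3-o(1)$ in time $O(\nu^{C+2})$.*

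PROOF. Take samples $(z(t),Y(t))$ for $t\ge-3$, and use $z(t)$ as the states of $\nu$ sources. Give each source two bundles of size $B=\lceil\ln^2\nu\rceil$, with $\gamma=\Lambda$. Give each bundle gene a copy with the rule $1/2+\Lambda(x-1/2)$. The copies form delayed bundles with $\gamma=\Lambda^2$. All these genes can be simulated.

Put $a=\Lambda^3/(8r)$ and $\mu=3a/(4-a^2)$. Add two genes $U$ and $V$, written in $\pm1$ notation. Draw $U(t+2)$ with mean $aY(t)$, and draw $V(t+3)$ with mean $a(Y(t)-\mu U(t+2))$. The run from time 0 on has $n=O(\nu\log^2\nu)$ genes.

If the labels are independent, then $U$ is fair and $E[V(t+1)\mid\text{past}]=a(a-\mu)U(t)$. This is a run of an admissible network in which $U\to V$ has constant effect $a(a-\mu)\ge a^2/5=\alpha$.

In the parity case, Bayes' rule gives

$$E[Y\mid\chi,U]=\frac{\chi/2+aU}{1+a\chi U/2}=\lambda\chi+\mu U,\qquad\lambda=\frac{2(1-a^2)}{4-a^2}\le\frac12.$$

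Given the sources, $U(t+2)$ and $V(t+3)$ are therefore independent, with means $a\chi(z(t))/2$ and $a\lambda\chi(z(t))$. By (6), these means are produced by increasing rules of total weight at most $\Lambda/2$. The rule for $U$ reads the bundles of the $r$ relevant sources, and the rule for $V$ reads their delayed bundles.

The simulation can be coupled to agree with this network until a bundle average misses its mean by more than $\gamma/4$. Within polynomially many steps, that has probability $o(1)$. The network is admissible and has no edge $U\to V$. Checking whether this edge is reported therefore decides the parity problem. ■

Under the conjecture, the exponent in Theorem 2 must be $\Omega(\alpha^{-1/2})$, and cooperativity cannot be dropped from Theorem 3.

## 4 DISCUSSION

A regulator and its target share a past, and this past can imitate or cancel a direct effect. For gain below 1, Lemma 1 shows that a bounded number of observed gene states account for the past to any fixed accuracy, even when rules depend on all genes. For gain above 1, a network can maintain exponentially many robustly readable states. Its rules can respond differently to each of them, so the confounding never repeats during the observation.

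The results have several limits. They concern the worst case. The networks in Theorems 4, 5 and 7 use very large tables, so restricted families of rules may remain easy above the threshold. The gain is also a worst-case quantity and can exceed the average sensitivity considerably. For Boolean rules of maximal in-degree $k$ with flip noise it equals $k(1-2\epsilon)$. Theorems 2 and 3 are therefore mainly of interest for graded rules, with a few strong regulators and many weak ones. Their constants are too large for practical use, and we do not treat measurement errors or unobserved genes.

Two gaps remain. At $\Lambda=1$, we have excluded a logarithmic bound but have proved no upper bound better than $O(2^n)$. For fixed $\Lambda<1$ and $\epsilon$, the exponent of the general algorithm is $\exp(O(\log^2(1/\alpha)))$, while the conditional lower bound is of order $\alpha^{-1/2}$.

## 5 CONCLUSION

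For noisy monotone networks of unrestricted in-degree and a small fixed influence threshold, one time series of logarithmic length identifies the influential regulators in the worst case exactly when the bound on the gain is below 1. In that range, Pearson correlation works once the regulator's mean is replaced by a prediction from the recent past. For every bound above 1, some purely activating networks conceal their regulators from all methods for exponentially many steps.
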